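# Sum Is Not Even Close: Optimal Approximation Ratios Between GNN Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbluth, Toenshoff and Grohe proved that Graph Neural Networks (GNNs) with Sum aggregation cannot approximate Mean or Max on unbounded features and graphs of unbounded size. We determine how far off they must be. The failure already occurs on the path with three vertices. On graphs of maximum degree $\Delta$, the best approximation ratio is exactly $\sqrt\Delta$. It is attained by rescaling one sum, so depth, width and the usual activation functions gain nothing.

We find the exact ratio for approximating each of Sum, Mean and Max by any combination of the others. One case has a threshold: Sum and Max together compute Mean up to degree 3, and beyond that their best ratio is $\sqrt{\Delta/3}$. On featureless graphs, a fixed ReLU network with Sum and Max misses the mean degree of a vertex's neighbors by a factor $\Omega(\Delta)$, as does a constant output. The same holds for Sum and Mean against the maximum, and for all three against the median.

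## 1 Introduction

A message-passing GNN repeatedly updates the state of each vertex from an aggregate of its neighbors' states. The usual aggregations are Sum, Mean and Max, and a designer who leaves one out would like to know the cost.

For bounded input features, Rosenbluth, Toenshoff and Grohe [2023], henceforth RTG, showed that Sum-GNNs approximate all Mean-GNNs and Max-GNNs. They also showed that this fails when the aggregated values are unbounded, whether these are input features or degrees computed by the network. Their negative results leave three matters open.

1. *The size of the error.* Arbitrarily good approximation is ruled out, additively and multiplicatively, but the best achievable ratio is not determined. RTG remark that their experiments show larger errors than their theory implies.
2. *The role of graph size.* The proofs send the degree to infinity. They do not exclude a Sum-GNN that works on all small graphs.
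3. *Combinations.* The lower bounds for Mean and Max concern Sum alone. They do not say whether Sum and Max together can replace Mean, or Sum and Mean can replace Max.

We ask: within what factor can a GNN approximate an aggregation that it does not have?

### 1.1 Our Contribution

All our lower bounds hold for arbitrary depth, width and real weights.

- **Three vertices suffice.** With unbounded features, no Sum-GNN approximates Mean or Max on the three-vertex path. For every homogeneous target and every degree bound, no Sum-GNN beats the best multiple of Sum (Section 3).
- **All the exact ratios.** We determine the optimal ratio for every nonempty subset of {Sum, Mean, Max}, every target among the three, and every degree bound. Sum and Max subsume Mean exactly when the degree is at most 3 (Section 4).
- **No better than a constant.** On featureless $n$-vertex graphs, a fixed Sum-GNN misses the mean and the maximum neighbor degree by a factor $\Omega(n)$. Given the second aggregation as well, it still misses the third by a factor $\Omega(\Delta)$. Both orders are optimal (Section 5).
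- **More aggregations leave a gap.** For any $r$ homogeneous aggregations, some order statistic has no finite approximation ratio at degree $4r+2$. On featureless graphs, Sum, Mean and Max together miss the median neighbor degree by a factor $\Omega(\Delta)$ (Section 6).

The proofs are in the appendix.

### 1.2 Related Work

The distinguishing power of Sum-GNNs was characterized in [Morris et al., 2019; Xu et al., 2019]. Uniform comparisons since RTG include targeted messages [Grohe and Rosenbluth, 2024] and the Boolean classifiers definable with each aggregation [Schönherr and Lutz, 2025; Hauke and Wałęga, 2026]; see the survey [Kuusisto and Lutz, 2026]. Limits of a single aggregation step appear in [Corso et al., 2020; Wagstaff et al., 2022]. To our knowledge, no optimal approximation ratio between aggregations was known for GNNs of arbitrary depth.

We use several earlier ideas. Describing states by polynomials in the parameters of a graph family is the method of RTG; see also [Khalife and Basu, 2023; Barceló et al., 2026]. The asymptotic linearity of ReLU networks underlies the study of extrapolation in [Xu et al., 2021]. Amir et al. [2023] showed that sums of piecewise-linear functions do not detect sum-preserving changes within one linear region. Section 5 iterates such changes in a setting where the regions themselves depend on the graph. The use of the Borsuk–Ulam theorem in Section 6 follows Corso et al. [2020], whose result concerns one layer.

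## 2 Preliminaries

Graphs are finite, simple and undirected, and $w\sim v$ denotes adjacency. Within a multiset, $r^{\times k}$ stands for $k$ copies of $r$.

### 2.1 Aggregations

An *aggregation* maps finite multisets of reals to reals, and the empty multiset to $0$. It is *homogeneous* if it is continuous on the multisets of each size and satisfies $a(tX)=t\,a(X)$ for $t\ge0$. Examples are Sum, Mean, Max, Median, the standard deviation, and any of these multiplied by a function of $|X|$.

A *target* is a homogeneous aggregation that is positive on nonempty multisets of positive numbers.

### 2.2 Graph Neural Networks

Let $\mathcal A$ be a finite set of aggregations. An $m$-layer $\mathcal A$-GNN $\mathcal N$ starts from the input features $h^{(0)}$ and computes

$$h^{(i)}(v)=F_i\Big(h^{(i-1)}(v),\ \big(a\{h^{(i-1)}(w):w\sim v\}\big)_{a\in\mathcal A}\Big).$$

Aggregations act coordinatewise, and $F_i$ is a feedforward network with affine output nodes. The output $\mathcal N(G,v)=h^{(m)}(v)$ is a scalar. This is the aggregate-combine model of RTG, with all of $\mathcal A$ available in each layer. It has no global readout.

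An activation $\sigma$ is *admissible* if it is continuous and $\sigma(x)/x$ has finite limits as $x\to\infty$ and as $x\to-\infty$. ReLU, leaky ReLU, ELU, GELU, SiLU, softplus, sigmoid and tanh are admissible. Our lower bounds for unbounded features allow all admissible activations. Our upper bounds, and our results on featureless graphs, use ReLU, as RTG do.

### 2.3 Approximation Ratio

Let $f(G,v)$ be positive at non-isolated vertices. The *ratio* of $\mathcal N$ for $f$ on a class of featured graphs is

$$\sup_{G,v}\ \max\left(\frac{\mathcal N(G,v)}{f(G,v)},\ \frac{f(G,v)}{\mathcal N(G,v)}\right),$$

taken over non-isolated vertices. It is $\infty$ if some output at such a vertex is not positive.

For a target $g$, take $f(G,v)=g\{h^{(0)}(w):w\sim v\}$. We write $R_\Delta(\mathcal A\to g)$ for the infimum of the ratios of $\mathcal A$-GNNs on graphs of maximum degree at most $\Delta$ with positive integer features. The network may depend on $\Delta$. Throughout, $\Delta\ge2$.

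Outputs can be rescaled, so a finite optimal ratio $R$ corresponds to an optimal relative error $|\mathcal N-f|/f$ of $(R^2-1)/(R^2+1)$.

## 3 Three Vertices Suffice

Give the three-vertex path the features $(t,\sqrt2\,t,t)$. At each vertex, the sum over the neighbors is $\sqrt2$ times the vertex's own feature. As $t$ grows, biases become negligible, and every state of a Sum-GNN stays proportional to the input. The vector of means, $(\sqrt2\,t,t,\sqrt2\,t)$, is not proportional to it.

To generalize this, we record at each vertex the multiset of its neighbors' features divided by its own. Call a family $\mathcal X$ of nonempty multisets of positive reals *$\mathcal A$-balanced* if:

- whenever $r$ occurs in a member, $1/r$ occurs in a member;
- $a(X)=a(Y)$ and $a(-X)=a(-Y)$ for all $a\in\mathcal A$ and $X,Y\in\mathcal X$.

**Lemma 3.1.** *Let $\mathcal A$ consist of homogeneous aggregations, and let $\mathcal X$ be $\mathcal A$-balanced with members of size at most $\Delta$. For every target $g$ and all $X,Y\in\mathcal X$,*

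$$R_\Delta(\mathcal A\to g)\ \ge\ \sqrt{g(X)/g(Y)}.$$

*If $g(X)\ne g(Y)$, then every $\mathcal A$-GNN also has unbounded additive error. Both statements hold on trees.*

**Theorem 3.2.** *On the single star $K_{1,\Delta}$ with positive integer features, every Sum-GNN has ratio at least $\sqrt\Delta$ and unbounded additive error, both for Mean and for Max.*

For $\Delta=2$ this forces relative error at least $1/3$ on three vertices. On two vertices, Sum, Mean and Max coincide. The features must be unbounded, by RTG's emulation theorems. So their separation of Mean and Max from Sum (Corollary 5.2 there) holds on the smallest graph possible.

The same method handles every target.

**Theorem 3.3.** *Let $g$ be a target. Let $U$ and $L$ be the supremum and infimum of $g(X)/\mathrm{Sum}(X)$ over nonempty multisets of at most $\Delta$ positive reals. Then*

$$R_\Delta(\{\mathrm{Sum}\}\to g)=\sqrt{U/L},$$

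*read as $\infty$ if $L=0$ or $U=\infty$. When finite, this ratio is attained by $\sqrt{UL}\cdot\mathrm{Sum}$.*

## 4 A Second Aggregation Seldom Helps

A Sum-GNN knows each vertex's degree, but a bounded quantity cannot make it rescale an unbounded one. With Max as well, a network can recover the degree at the scale of the features, provided it only has to count to three.

**Lemma 4.1.** *For all reals $\gamma_1,\gamma_2,\gamma_3$, some three-layer ReLU $\{\mathrm{Sum},\mathrm{Max}\}$-GNN outputs*

$$\gamma_{\min(\deg v,\,3)}\sum_{w\sim v}h^{(0)}(w)$$

*at every non-isolated vertex of every graph with real features, and $0$ at isolated vertices.*

This construction is optimal for Mean. In all other cases, one linear layer is optimal.

**Theorem 4.2.** *The values of $R_\Delta(\mathcal A\to g)$ are as follows, and all are attained.*

| $\mathcal A$ | $g=$ Sum | $g=$ Mean | $g=$ Max |
|---|---|---|---|
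| Sum | $1$ | $\sqrt\Delta$ | $\sqrt\Delta$ |
| Mean | $\sqrt\Delta$ | $1$ | $\sqrt\Delta$ |
| Max | $\sqrt\Delta$ | $\sqrt{\Delta-1}$ | $1$ |
| Sum, Mean | $1$ | $1$ | $\sqrt\Delta$ |
| Sum, Max | $1$ | $\max(1,\sqrt{\Delta/3})$ | $1$ |
| Mean, Max | $\sqrt\Delta$ | $1$ | $1$ |

**Corollary 4.3.** *On graphs of maximum degree at most $\Delta$ with real features, ReLU $\{\mathrm{Sum},\mathrm{Max}\}$-GNNs uniformly additively approximate all ReLU Mean-GNNs if and only if $\Delta\le3$. In that case they compute them exactly.*

## 5 No Better Than a Constant

We now let every input feature be $1$. The functions to approximate are

$$\deg_g(v)=g\{\deg w:w\sim v\}.$$

Each is computed exactly by a Sum layer followed by a $g$ layer. For fixed $\Delta$ only finitely many multisets of degrees occur, so here we fix the network and let the graphs grow.

For Mean, Max and Median, the constant output $1$ has ratio at most $\Delta\le n-1$. We show that this order cannot be improved. For Sum alone, the complete bipartite graphs of RTG's Theorem 5.5 suffice.

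**Theorem 5.1.** *Let $g$ satisfy $g\{c^{\times k}\}=c$ for all positive integers $c,k$. Every ReLU Sum-GNN has ratio $\Omega(n)$ for $\deg_g$ on complete bipartite graphs with $n$ vertices.*

On these graphs, either Mean or Max solves the task, so combinations need a different construction.

**Theorem 5.2.** *On featureless trees of maximum degree at most $\Delta$:*

1. *every ReLU $\{\mathrm{Sum},\mathrm{Mean}\}$-GNN has ratio $\Omega(\Delta)$ for $\deg_{\mathrm{Max}}$;*
2. *every ReLU $\{\mathrm{Sum},\mathrm{Max}\}$-GNN has ratio $\Omega(\Delta)$ for $\deg_{\mathrm{Mean}}$.*

The difficulty is that a deep network can derive thresholds from the graph and compare degrees against them. We build the tree against the network, one gate at a time:

1. We maintain an interval of degrees, from a constant up to a constant fraction of $\Delta$, on which all earlier gates are affine.
2. We shrink the interval to avoid the thresholds of the next gate.
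3. We move degrees into the smaller interval by a change that the earlier gates cannot detect. The thresholds therefore stay where they were.

The implied constants must depend on the network, since the constant output $C$ has ratio at most $\max(C,\Delta/C)$. Theorem 5.2 is tight in terms of the degree. We do not determine the optimal ratio for these combinations in terms of the number of vertices.

## 6 More Aggregations Leave a Gap

Let $\mathrm{Top}_j(X)$ be the $j$-th largest element of $X$, or its smallest element if $|X|<j$.

**Theorem 6.1.** *For every set $\mathcal A$ of $r\ge1$ homogeneous aggregations, there is $j\le2r+1$ with $R_{4r+2}(\mathcal A\to\mathrm{Top}_j)=\infty$.*

**Theorem 6.2.** *Every ReLU $\{\mathrm{Sum},\mathrm{Mean},\mathrm{Max}\}$-GNN has ratio $\Omega(\Delta)$ for $\deg_{\mathrm{Median}}$ on featureless trees of maximum degree at most $\Delta$.*

## A Proofs

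### Proofs for Section 3

**Proof of Lemma 3.1.** Fix an $\mathcal A$-GNN with $m$ layers. By appending an identity layer, we may assume $m\ge2$.

*The trees.* For $X\in\mathcal X$ we build a rooted tree $T_X$ of depth at most $m$. Each vertex $v$ gets a weight $x_v>0$ and a member $X_v\in\mathcal X$.

The root has weight $1$, member $X$, and one child for each element of $X$. The child of $v$ for an element $r$ has weight $rx_v$ and some member containing $1/r$. Unless it is at depth $m$, it has one child for each element of that member, apart from one copy of $1/r$.

All degrees are at most $\Delta$. If $v$ has depth less than $m$, the weights of its neighbors form the multiset $x_vX_v$. Give $v$ the feature $\lceil tx_v\rceil$, and let $t\to\infty$.

*The limit network.* For an admissible $\sigma$, let $\sigma^\infty$ be the function that vanishes at $0$ and is linear on each half-line, with the two limits of $\sigma(x)/x$ as slopes. For each $\varepsilon>0$ there is $C$ such that

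$$|\sigma(x)-\sigma^\infty(x)|\le\varepsilon|x|+C\qquad\text{for all }x.$$

Hence $z_t/t\to z$ implies $\sigma(z_t)/t\to\sigma^\infty(z)$.

Obtain $F_i^\infty$ from $F_i$ by deleting the biases and replacing each $\sigma$ by $\sigma^\infty$. This function is positively homogeneous. The aggregations are continuous and homogeneous, so by induction the limits $\bar h^{(i)}(v)=\lim h^{(i)}(v)/t$ exist. They satisfy the GNN recursion with the functions $F_i^\infty$ and with $\bar h^{(0)}(v)=x_v$.

*Proportionality.* We claim that there are vectors $\kappa_i$, independent of $X$, such that

$$\bar h^{(i)}(v)=x_v\kappa_i\qquad\text{whenever }v\text{ has depth at most }m-i.$$

Take $\kappa_0=1$. For the inductive step, let $\kappa$ be a coordinate of $\kappa_{i-1}$. Aggregating this coordinate at $v$ gives

$$a(\kappa x_vX_v)=x_v\,|\kappa|\,a(\operatorname{sgn}(\kappa)X_v).$$

By balance, this is $x_v$ times a number independent of $X_v$. The whole input of $F_i^\infty$ is therefore $x_v$ times a fixed vector, and so is its output.

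*The bound.* The outputs at the roots of $T_X$ and $T_Y$ are both $\kappa_mt+o(t)$. The correct values are $g(X)t+o(t)$ and $g(Y)t+o(t)$. A finite ratio $R$ requires $g(X)/R\le\kappa_m\le R\,g(Y)$, so $R^2\ge g(X)/g(Y)$. If $g(X)\neq g(Y)$, the additive error at one of the roots grows linearly in $t$. ∎

**Proof of Theorem 3.2.** The multisets $X=\{\sqrt\Delta\}$ and $Y=\{(1/\sqrt\Delta)^{\times\Delta}\}$ form a $\{\mathrm{Sum}\}$-balanced family. For Mean and for Max, $g(X)/g(Y)=\Delta$. The trees $T_X$ and $T_Y$ above are both $K_{1,\Delta}$, rooted at a leaf and at the center respectively. ∎

**Proof of Theorem 3.3.** The upper bound follows from $L\cdot\mathrm{Sum}\le g\le U\cdot\mathrm{Sum}$.

For the lower bound, let $q>1$ and $\lambda=q+1/q$. Define $r_0=\lambda$ and $r_{i+1}=\lambda-1/r_i$. Since $\lambda>2$, all $r_i$ exceed $1$. Let $\mathcal X$ consist of:

- all multisets of size at most $\Delta$ with sum $\lambda$ and elements in $[1/q,q]$;
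- the multiset $\{r_0\}$ and the multisets $\{1/r_i,r_{i+1}\}$ for $i\ge0$.

All members have sum $\lambda$. Each $r\in[1/q,q]$ occurs in the member $\{r,\lambda-r\}$, and each $r_i$ and $1/r_i$ occurs as well. So $\mathcal X$ is $\{\mathrm{Sum}\}$-balanced.

Take any two nonempty positive multisets $X,Y$ of size at most $\Delta$, and rescale each to have sum $\lambda$. A singleton becomes $\{r_0\}$. In a larger multiset each element is a fixed fraction of $\lambda$, strictly between $0$ and $1$, and so lies in $[1/q,q]$ for large $q$. Both rescaled multisets are then members. Lemma 3.1 gives

$$R_\Delta(\{\mathrm{Sum}\}\to g)^2\ \ge\ \frac{g(X)/\mathrm{Sum}(X)}{g(Y)/\mathrm{Sum}(Y)}.$$

Take the supremum over $X$ and $Y$. ∎

### Proofs for Section 4

**Proof of Lemma 4.1.** The first layer computes $s(v)=\sum_{w\sim v}h^{(0)}(w)$ and $|s(v)|$. The second keeps $s$ and computes $z(w)=\max_{u\sim w}|s(u)|$ and $-z(w)$. The graph is undirected, so $z(w)\ge|s(v)|$ for every $w\sim v$. The third layer computes

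$$D(v)=\sum_{w\sim v}z(w)-\max_{w\sim v}z(w)-\min_{w\sim v}z(w),$$

obtaining the minimum from the maximum of $-z$. Then $D(v)\le-|s(v)|$ at degree $1$, $D(v)=0$ at degree $2$, and $D(v)\ge|s(v)|$ at degree at least $3$.

Let $\operatorname{clip}(s,r)=\max(-r,\min(s,r))$, which a ReLU network computes. The third layer outputs

$$\gamma_2s+(\gamma_1-\gamma_2)\operatorname{clip}\big(s,\mathrm{ReLU}(-D)\big)+(\gamma_3-\gamma_2)\operatorname{clip}\big(s,\mathrm{ReLU}(D)\big).$$

The first clip equals $s$ at degree $1$ and is $0$ otherwise. The second equals $s$ at degree at least $3$ and is $0$ otherwise. ∎

**Proof of Theorem 4.2.** The entries with $g\in\mathcal A$ are immediate.

*Upper bounds.* On positive multisets of size at most $\Delta$,

$$\mathrm{Mean}\le\mathrm{Max}\le\mathrm{Sum}\le\Delta\cdot\mathrm{Mean}.$$

Multiplying one available aggregation by $\sqrt\Delta$ or $1/\sqrt\Delta$ therefore gives every entry $\sqrt\Delta$.

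A Max-GNN computes $S=\mathrm{Max}+\mathrm{Min}$. At degree $k\ge2$ the mean lies in $[S/k,(k-1)S/k]$, and at degree $1$ it equals $S/2$. So it always lies in $[S/\Delta,(\Delta-1)S/\Delta]$, and the output $S\sqrt{\Delta-1}/\Delta$ has ratio at most $\sqrt{\Delta-1}$.

For Sum and Max, apply Lemma 4.1 with $(\gamma_1,\gamma_2,\gamma_3)=(1,\,1/2,\,1/\sqrt{3\Delta})$. The output is exact at degrees $1$ and $2$. At degrees $3,\dots,\Delta$ it is within a factor $\sqrt{\Delta/3}$.

*Lower bounds.* A lower bound for $\mathcal A$ also holds for its subsets. Theorem 3.2 covers the first row. The remaining entries follow from four applications of Lemma 3.1.

- **Mean and Max against Sum.** Use the family consisting of $X=\{1^{\times\Delta}\}$ and $Y=\{1\}$. The sums have quotient $\Delta$.

- **Sum and Mean against Max.** For $q>1$ put $\lambda=q+(\Delta-1)/q$. Use all multisets of size exactly $\Delta$ with sum $\lambda$ and elements in $[1/q,q]$. Every $r\in[1/q,q]$ occurs in the member $\{r,\ q+1/q-r,\ (1/q)^{\times(\Delta-2)}\}$, so the family is balanced. It contains $X=\{q,(1/q)^{\times(\Delta-1)}\}$ and $Y=\{(\lambda/\Delta)^{\times\Delta}\}$. Their maxima have quotient $q\Delta/\lambda$, which tends to $\Delta$ as $q\to\infty$.

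- **Max against Mean.** For $q>1$ use $X=\{q^{\times(\Delta-1)},1/q\}$ and $Y=\{q,(1/q)^{\times(\Delta-1)}\}$. They have the same maximum and minimum. The quotient of their means tends to $\Delta-1$ as $q\to\infty$.

- **Sum and Max against Mean.** For $\Delta\ge4$ put $q=\sqrt{\Delta-2}$. Use $X=\{q,q,1/q\}$ and $Y=\{q,(1/q)^{\times(\Delta-1)}\}$. Both have maximum $q$, minimum $1/q$ and sum $2q+1/q$. Their means have quotient $\Delta/3$. ∎

**Proof of Corollary 4.3.** For $\Delta\le3$, replace each Mean aggregation, coordinatewise, by the network of Lemma 4.1 with coefficients $(1,1/2,1/3)$. Carry the current state through the added layers. For $\Delta\ge4$, the last family above gives unbounded additive error by Lemma 3.1. ∎

### Proofs for Section 5

List the scalar quantities that a ReLU GNN computes at a vertex as *gates* $f_1,\dots,f_s$. Here $f_1=1$ is the input and $f_s$ is the output. Every gate after the first is an affine combination of earlier gates, the ReLU of an earlier gate, or an aggregation of an earlier gate over the neighbors.

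**Proof of Theorem 5.1.** In $K_{k,c}$, let $A$ be the side of degree $k$ and $B$ the side of degree $c$. On $A$ we have $\deg_g=c$. Define

$$p_0=q_0=1,\qquad p_{j+1}=kq_j,\qquad q_{j+1}=cp_j.$$

In both sequences, each quotient of consecutive terms is $k$ or $c$. A fixed nonzero linear combination of the $p_j$ therefore equals its last nonzero term times $1+O(1/\min(k,c))$. The same holds for the $q_j$.

We claim that there is $C$ such that, for all $k,c\ge C$, every gate is a fixed linear combination of the $p_j$ on $A$ and of the $q_j$ on $B$. Affine gates preserve this property, and a Sum gate shifts indices by one. After enlarging $C$, the argument of a ReLU gate has a fixed sign on each side. This proves the claim by induction.

Enlarge $C$ once more. For $k,c\ge C$, the output on $A$ is now either constant or of absolute value $\Omega(k)$. In the first case take $(k,c)=(C,n-C)$. In the second take $(k,c)=(n-C,C)$. Either way the ratio is $\Omega(n)$. ∎

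#### Types and windows

We work in the field $\mathbb R(t)$ of rational functions, ordered by their values at large $t$. Every positive element is $\Theta(t^j)$ for an *integer* $j$.

- A *count* is a positive element $\delta t+e$ with $\delta\in\mathbb Q$ and $e\in\mathbb Z$.
- A *list* $M$ is a nonempty finite set of counts, each with a multiplicity that is also a count. Its size $|M|$, and all sums over $M$, include the multiplicities.
- A *window* is an interval $[a,b]$ of $\mathbb R(t)$ in which $a$ is a positive integer and $b=\delta t$ for a rational $\delta>0$.

Fix two lists $M,M'$ and a number $p\in\{0,t\}$. For each positive $c\in\mathbb R(t)$ we introduce two vertex *types*.

- Type $v_c$ has $p$ neighbors of type $w_c$, and one neighbor of type $w_d$ for each entry $d$ of $M$.
- Type $w_c$ has $c$ neighbors of type $v_d$ for each entry $d$ of $M'$.

Gates can be evaluated on types, with values in $\mathbb R(t)$. The Sum of a gate $h$ is

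$$p\,h(w_c)+\sum_{d\in M}h(w_d)\quad\text{at }v_c,\qquad\qquad c\sum_{d\in M'}h(v_d)\quad\text{at }w_c.\tag{1}$$

Mean divides these by the degrees $p+|M|$ and $c|M'|$. Max takes the largest value of $h$ among the neighbor types.

We use two configurations: either $M=M'$, or $p=0$ and $M'=\{1\}$. Call the types $v_d$ with $d\in M'$ and $w_d$ with $d\in M$ *present*. In both configurations, the neighbor types of each present $v$-type are exactly the present $w$-types, and conversely.

**Lemma A.1.** *Let $\tau$ be a present type. For all large multiples $t$ of some fixed integer, there is a rooted featureless tree with the following properties. The output at its root is $f_s(\tau)$, the root's neighbors have the degrees prescribed by $\tau$, and no degree exceeds the largest degree of a present type. All these quantities are evaluated at $t$.*

*Proof.* Evaluating the gates on the present types involves finitely many counts and comparisons. For large multiples $t$ of a common denominator, all counts are positive integers and all comparisons have the same outcome as in $\mathbb R(t)$.

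Start with a root of type $\tau$ and give it its prescribed neighbors as children. Give every later vertex its prescribed neighbors as children, omitting one copy of its parent's type. That type is always among them. Stop at depth $m+1$, where $m$ is the number of layers. By induction on $i$, each vertex of depth at most $m-i$ has the layer-$i$ state of its type. ∎

In every application below, the degrees are $O(t)$. A ratio $\Omega(t)$ along these multiples therefore gives a ratio $\Omega(\Delta)$ for all large $\Delta$.

A gate $h$ is *affine on* a window $I$ if both $c\mapsto h(v_c)$ and $c\mapsto h(w_c)$ are affine on $I$, with coefficients in $\mathbb R(t)$. The window is *guarded* if the network has no Max gate, or if both lists contain both endpoints of $I$. An *exchange in $I$* changes the lists only within $I$, preserves the size and the sum of each list, and leaves $I$ guarded.

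**Lemma A.2.** *Suppose that $i<s$ and that $f_1,\dots,f_i$ are affine on a guarded window $I$.*

1. *The gate $f_{i+1}$ is affine on some window $I'\subseteq I$.*
2. *An exchange in $I$ leaves the values of $f_1,\dots,f_{i+1}$ unchanged at every type.*

*Proof.* For part 1, an affine gate is clearly affine on $I$. So are Sum and Mean gates, by (1).

Consider the Max of an earlier gate $h$. Its value at $w_c$ does not depend on $c$. For $c\in I=[a,b]$, the value $h(w_c)$ lies between $h(w_a)$ and $h(w_b)$. Since $a,b\in M$, the Max at $v_c$ is also constant on $I$.

For a ReLU gate, it suffices to find a subwindow on which a given function $\alpha+\beta c$ does not change sign. We then do this once for the $v$-types and once for the $w$-types. Assume $\beta\ne0$. The root $-\alpha/\beta$ is a rational function, so it is either less than some integer or greater than $\delta t$ for some rational $\delta>0$. In the first case raise the left endpoint. In the second lower the right endpoint.

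For part 2, use induction over the gates. An aggregation of an earlier gate $h$ depends on the lists only through their sizes and through the sums and maxima of $h$ over them. By induction, $h$ is unchanged, and it is affine on $I$. Its sums are preserved because the size and sum of the entries in $I$ are preserved. If the network has Max gates, the maxima are preserved because every entry in $I$ is dominated by an endpoint of $I$. ∎

**Proof of Theorem 5.2, part 1.** Take $p=0$ and $M'=\{1\}$. The neighbor degrees of $v_1$ are then exactly the entries of $M$. There is no Max gate, so every window is guarded.

For $i=1,\dots,s$ we construct a list $M$ of size $t$ and a window $[a,b]\subseteq[1,t]$ such that:

- $f_1,\dots,f_i$ are affine on $[a,b]$;
- all entries of $M$ are integers independent of $t$;
- the entry $a+1$ has multiplicity at least $\gamma t$, for some rational $\gamma>0$.

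Start with $M=\{2^{\times t}\}$ and the window $[1,t]$. For the step, Lemma A.2(1) gives a subwindow $[a',b']$ on which $f_{i+1}$ is affine. We may assume $a'>a$. Put $\ell=a'+1-a$. Replace $\gamma t$ copies of $a+1$ by $\gamma t/\ell$ copies of $a'+1$ and $\gamma t(1-1/\ell)$ copies of $a$.

This is an exchange in $[a,b]$. By Lemma A.2(2), the first $i+1$ gates are unchanged, so they are affine on $[a',b']$ for the new list. The invariant holds with $\gamma/\ell$ in place of $\gamma$.

At the end, let $y=f_s(v_1)$. At this type $\deg_{\mathrm{Max}}=\Theta(1)$. Choose a rational $\eta\in(0,\gamma]$ with $a+\eta t\le b$. Replace $\eta t$ copies of $a+1$ by one copy of $a+\eta t$ and $\eta t-1$ copies of $a$. This is another exchange, so the output is still $y$. Now, however, $\deg_{\mathrm{Max}}=\Theta(t)$.

If $y\le0$, the ratio is infinite. Otherwise $y=\Theta(t^j)$ for an integer $j$. If $j\ge1$, the ratio is $\Omega(t)$ before the last exchange. If $j\le0$, it is $\Omega(t)$ after it. Lemma A.1 supplies the trees. ∎

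When Max gates are present, we must also insert the endpoints of each new window into the lists.

**Lemma A.3.** *Fix a ReLU $\{\mathrm{Sum},\mathrm{Mean},\mathrm{Max}\}$-GNN with $s$ gates, and fix $p\in\{0,t\}$. Put $J=30s$ and $K=J^{2s}$. There are a list $M=M'$ of size $K+2$ with entries in $[1,t]$, and a window $[a,b]$ with $a,b\in M$, such that:*

- *all gates are affine on $[a,b]$;*
- *$M$ contains a reserve of at least $0.9K$ copies of $b/J$, and the size of the reserve is divisible by $J$.*

*Proof.* Start with the window $[1,t]$ and the list $\{1,\ t,\ (t/J)^{\times K}\}$. At stage $i$ we maintain that the first $i$ gates are affine on $[a,b]$, that $a,b\in M$, and that the reserve has size

$$K_i=K\left(\frac{(J-1)(J-2)}{J^2}\right)^{i-1}.$$

For $i\le s$, this is an integer divisible by $J^2$.

By Lemma A.2(1), the next gate is affine on a subwindow $[a',b']$. We may assume $b'\le b/J$. Split the reserve into groups of $J$ entries, each of sum $b$. Replace each group by

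$$\{d^{\times(J-1)},\ b-(J-1)d\}.\tag{2}$$

Use $d=a'$ for a $1/J$ fraction of the groups, $d=b'$ for another $1/J$ fraction, and $d=b'/J$ for the rest.

All new entries are counts in $[a,b]$, and $a,b$ remain in the list, so this is an exchange. By Lemma A.2(2), the first $i+1$ gates are affine on $[a',b']$ for the new list. That list contains $a'$, $b'$ and $K_{i+1}$ copies of $b'/J$. Finally, $K_s\ge K(1-3s/J)=0.9K$. ∎

**Proof of Theorem 5.2, part 2.** Apply Lemma A.3 with $p=t$. The mean neighbor degree at $v_c$ is

$$|M|\cdot\frac{tc+\sum_{d\in M}d}{t+|M|}.$$

Here $|M|$ is constant and $\sum_{d\in M}d=O(t)$. So this mean is $\Theta(1)$ at $v_a$ and $\Theta(t)$ at $v_b$. Both types are present.

The network has no Mean gate, so all gate values at present types lie in $\mathbb R[t]$. We claim that on $[a,b]$ every gate $h$ has the form

$$h(w_c)=\alpha+\beta c,\qquad h(v_c)=\alpha'+t\beta'c,\qquad\alpha,\beta,\alpha',\beta'\in\mathbb R[t].$$

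The input has this form, and affine gates preserve it. Sum gates preserve it by (1), since $p=t$. A Max gate is constant in $c$ on the guarded window and equals a value at a present type. A ReLU gate and its argument are both affine on the window. Hence, separately for the $v$-types and the $w$-types, the gate equals its argument throughout or is $0$ throughout. This proves the claim.

The outputs $y_a=f_s(v_a)$ and $y_b=f_s(v_b)$ are thus polynomials in $t$ with

$$y_b-y_a=t\beta'(b-a).$$

This difference is zero or has degree at least $2$. It is therefore impossible that $y_a$ has degree $0$ and $y_b$ has degree $1$. So one of the two outputs is not positive, or differs from the correct value by a factor $\Omega(t)$. Apply Lemma A.1. ∎

### Proofs for Section 6

**Proof of Theorem 6.1.** The Borsuk–Ulam theorem states that every continuous map from the unit sphere in $\mathbb R^{k+1}$ to $\mathbb R^k$ takes the same value at some pair of antipodal points.

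Put $\ell=2r+1$ and fix $B>0$. For a unit vector $u\in\mathbb R^\ell$ define

$$q_j(u)=\exp\big(B\,(3(\ell+1-j)+u_j)\big),\qquad X(u)=\{q_j(u),\ 1/q_j(u):1\le j\le\ell\}.$$

Then $q_1(u)>\dots>q_\ell(u)>1$, so $\mathrm{Top}_j(X(u))=q_j(u)$.

The map $u\mapsto\big(a(X(u)),\,a(-X(u))\big)_{a\in\mathcal A}$ is continuous with values in $\mathbb R^{2r}$. It therefore agrees at some $u$ and $-u$. The multisets $X(u)$ and $X(-u)$ form an $\mathcal A$-balanced family, and each has size $4r+2$.

Some coordinate satisfies $|u_j|\ge1/\sqrt\ell$. For this $j$, Lemma 3.1 gives

$$R_{4r+2}(\mathcal A\to\mathrm{Top}_j)\ge e^{B/\sqrt\ell}.$$

One of the finitely many indices $j$ occurs for arbitrarily large $B$. ∎

**Proof of Theorem 6.2.** Apply Lemma A.3 with $p=0$. The neighbors of $v_a$ have degrees $d|M|$ for $d\in M$. More than half of the entries equal $b/J$, so the median neighbor degree is $\Theta(t)$.

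Now apply the replacement (2) with $d=a$ to the whole reserve. This is an exchange, so the output $y$ at $v_a$ is unchanged. At least $0.9K(1-1/J)>(K+2)/2$ entries now equal $a$, so the median neighbor degree is $\Theta(1)$.

The output $y$ is either not positive or $\Theta(t^j)$ for an integer $j$. The ratio is therefore $\Omega(t)$ for one of the two lists, and Lemma A.1 supplies the trees. ∎
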